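\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\T{{\mathrm T}}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\def\poly{\operatorname{poly}}
\def\CC{\mathcal C}
\def\RR{\mathcal R}

\title{Periodic Recurrence Relations and\\ a Fast Algorithm for the Toda Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized algorithm that advances the periodic Toda lattice
at a cost nearly linear in the number of particles and polylogarithmic in the
elapsed time. More precisely, suppose that the real initial data of
$n\le 2^b$ particles and the time $t$ are given with $b$ bits on each side of
the binary point, and that the energy is at most $2^b$. The algorithm uses at
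most $C\,n\,b^C$ bit operations, where $C$ is an absolute constant. With
probability at least $1-2^{-b}$, it returns all positions and momenta at time
$t$ to within $2^{-b}$. We assume nothing about the smoothness of the data or
the spectrum of the associated periodic recurrence. The algorithm doubles the
time repeatedly, reading each new state from the recurrence coefficients of an
explicit discrete measure. The exponent $C$ is large, and we make no claim
about speed in practice.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform (FFT) makes a ring of $n$ equal masses joined by
identical linear springs easy to simulate. One transform finds the normal
modes, each mode is multiplied by a phase, and a second transform returns the
state at time $t$. The cost is nearly linear in $n$, and $t$ affects it only
through the number of digits carried.

Tygert~\cite{tygert} combined~\cite{golub-welsch} and~\cite{gu-eisenstat} to
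obtain nearly linear cost for the transform attached to any symmetric
three-term recurrence. There the recurrence is fixed and a vector is
transformed. The spectral data can also be viewed as a nonlinear Fourier
transform of the recurrence itself. In that role they solve the periodic Toda
lattice
\begin{equation}
\label{toda}
\dot q_k=p_k,\qquad \dot p_k=e^{q_{k-1}-q_k}-e^{q_k-q_{k+1}},\qquad
q_{k+n}=q_k+\ell,
\end{equation}
whose energy is $\sum_{k=1}^n(p_k^2/2+e^{q_k-q_{k+1}})$. This system has been
known to be exactly solvable since the 1970s
\cite{flaschka,kac,date-tanaka}. We show that, up to logarithmic factors, it
is as cheap to solve as the linear ring. A {\it $b$-bit number} will mean an
integer multiple of $2^{-b}$ of absolute value at most $2^b$.

\begin{theorem}
\label{main}
There exist a constant $C$ and a randomized algorithm with the following
property. Suppose that $3\le n\le 2^b$, that $t$, $\ell$, and $q_k(0)$,
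$p_k(0)$ for $1\le k\le n$ are $b$-bit numbers, and that the energy is at
most $2^b$.

Then, the algorithm uses at most $C\,n\,b^C$ bit operations and, with
probability at least $1-2^{-b}$, returns $q_k(t)$ and $p_k(t)$ to within
$2^{-b}$ for all $1\le k\le n$.
\end{theorem}

The probability refers only to the algorithm's own random bits. The input is
arbitrary. In particular, spectral gaps may be closed, and spectral bands may
be exponentially narrow in $n$, as is typical of disordered data.

The algorithm rests on three facts.
\begin{enumerate}
\item The state at time $2t$ is encoded in a rational weight on the spectrum,
given explicitly by the states at times $0$ and $t$.
\item Away from degenerate states, this weight can be replaced by a discrete
measure with polylogarithmically many nodes in each band, however narrow the
bands are. The new state appears in the middle of the recurrence of that
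measure.
\item One can pass between a finite recurrence and its spectral measure in
nearly linear time, with small relative errors in all weights, when the nodes
are not too close.
\end{enumerate}
The first fact is classical in substance. It combines Abel's theorem with the
description of finite-gap recurrences due to Widom~\cite{widom} and to Sodin
and Yuditskii~\cite{sodin}. Computing in a hyperelliptic Jacobian by composing
and reducing divisors goes back to Cantor~\cite{cantor}. The second fact,
Theorem~\ref{doubling}, is the central new step. For the third we know no
published version with the required bit bounds, so we give proofs. The
standard reconstructions of a recurrence from a measure
\cite{deboor,gragg} have quadratic cost.

Among earlier approaches to~(\ref{toda}), time stepping costs at least a
multiple of $n\,t$. The classical solution involves theta functions of genus
$n-1$, whose direct summation~\cite{theta} has a cost exponential in the
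genus. Numerical Riemann--Hilbert methods avoid time stepping. They have been
developed for the Toda lattice with decaying data~\cite{bilman-trogdon} and
for Korteweg--de Vries solutions of large genus~\cite{bnt}, and they solve a
linear system for each point of evaluation. Fast nonlinear Fourier transforms
are known in other settings; see~\cite{wahls}, and~\cite{ni-ying} for a recent
stability theorem under a nondegeneracy hypothesis. We know of no earlier
bound on the bit complexity of~(\ref{toda}) that is both subquadratic in $n$
and polylogarithmic in $t$.

The paper is organized as follows. Section~\ref{prelims} collects facts about
fast summation and about finite and periodic Jacobi matrices.
Section~\ref{apparatus} proves the doubling theorem and shows that degenerate
states can be avoided. Section~\ref{algorithms} constructs the algorithms and
proves Theorem~\ref{main}.

\section{Preliminaries}
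\label{prelims}

This section records known facts and some simple consequences.

\subsection{Arithmetic and fast summation}

We count bit operations on a random-access machine. We write $\poly(b)$ for a
quantity bounded by a fixed polynomial in $b$, and $C$ for absolute constants
that may change from line to line. Positive numbers that may be very large or
small are stored through their logarithms. The following lemma is a simple
form of the multipole method~\cite{greengard}.

\begin{lemma}
\label{summation}
Suppose that $n\le2^b$, that $x_j$ and $\beta_j$ are $b$-bit numbers for
$1\le j\le n$, and that $f(z)$ is $\ln|z|$, $1/z$, or $1/z^2$.

Then, after a precomputation costing $n\poly(b)$, we can evaluate
$\sum_{x_j\ne z}\beta_jf(z-x_j)$ to within $2^{-b}$ at cost $\poly(b)$, for
any $z$ with $b$-bit real and imaginary parts.
\end{lemma}

\begin{proof}
For each occupied dyadic interval of length between $2^{-b}$ and $2^{b+1}$,
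store $O(b)$ moments of the $\beta_j$ about its center. Given $z$, subdivide
every interval whose center is closer to $z$ than its length. Only $O(1)$
intervals of each length are subdivided. A remaining interval either has a
single source location or contributes a Taylor series with ratio at most
$1/2$.
\end{proof}

\subsection{Finite Jacobi matrices}

A {\it Jacobi matrix} is a real symmetric tridiagonal matrix with diagonal
entries $d_k$ and positive off-diagonal entries $c_k$.

Consider a measure with distinct real nodes $x_1,\dots,x_n$ and positive
weights $w_1,\dots,w_n$. Its monic orthogonal polynomials $\pi_k$ have squared
norms $h_k$ and satisfy
$x\pi_k=\pi_{k+1}+a_k\pi_k+(h_k/h_{k-1})\pi_{k-1}$, with the last term absent
for $k=0$. We call $a_k$ and $\ln h_k$, for $0\le k<n$, its {\it recurrence
data}. The nodes are the eigenvalues of the Jacobi matrix with entries $a_k$
and $\sqrt{h_k/h_{k-1}}$. The numbers $w_j/h_0$ are the squared first entries
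of its unit eigenvectors~\cite{golub-welsch}.

The following lemma shows that the recurrence data are well conditioned under
relative changes of the weights and of the distances between nodes.

\begin{lemma}
\label{heine}
Suppose that all $|x_j|\le X$, where $X\ge1$. For a set $S$ of indices, put
$\omega(S)=\prod_{j\in S}w_j\prod_{i<j\text{ in }S}(x_i-x_j)^2$.

Then,
\begin{equation}
\label{heine_eq}
h_0\cdots h_{k-1}=\sum_{|S|=k}\omega(S),\qquad
a_0+\dots+a_{k-1}
=\frac{\sum_{|S|=k}\omega(S)\sum_{j\in S}x_j}{\sum_{|S|=k}\omega(S)}.
\end{equation}
If every node and every $\ln\omega(S)$ changes by at most $\eta\le1$, the
recurrence data change by $O(nX\eta)$.
\end{lemma}

\begin{proof}
The identities are Heine's formulae; see Section~2.2 of~\cite{szego}. The last
claim follows because all $\omega(S)$ are positive.
\end{proof}

The next lemma treats the opposite direction. Working from a large entry of an
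eigenvector is a familiar device~\cite{parlett}.

\begin{lemma}
\label{ends}
Suppose that $T$ is an $n\times n$ Jacobi matrix, $n\ge2$, with $\|T\|\le X$
and eigenvalues at least $\epsilon$ apart, where $\epsilon\le1\le X$. Suppose
that $Ty=xy$, $\|y\|=1$, and $y_k^2\ge1/(4n)$. Let $T'$ be the leading block of
order $k-1$.

Then, every eigenvalue of $T'$ is at least $\epsilon/(8n)$ from $x$, and
\begin{equation}
\label{first_entry}
|y_1|=\frac{|y_k|\,c_1\cdots c_{k-1}}{|\det(x-T')|}.
\end{equation}
Changing all $d_i$ and $\ln c_i$ by at most $\eta\le(nX/\epsilon)^{-C}$ changes
$x$, $\ln|y_1|$, and $\ln|y_n|$ by at most $(nX/\epsilon)^C\eta$.
\end{lemma}

\begin{proof}
The recurrence gives~(\ref{first_entry}). Let $y'$ be a unit eigenvector of
$T'$ with eigenvalue $x'$, padded with zeros. Then
$(T-x)y'=(x'-x)y'+s\,e_k$ for some $s$. The inner product with $y$ gives
$|s\,y_k|\le|x'-x|$, so $\|(T-x)y'\|\le2|x'-x|/|y_k|$. Since $y'_k=0$, the
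part of $y'$ orthogonal to $y$ has norm at least $|y_k|$, so
$\|(T-x)y'\|\ge\epsilon|y_k|$. This proves the first claim. For the last,
apply the usual perturbation bounds for eigenvalues and for an isolated
eigenvector to the factors in~(\ref{first_entry}), and then reverse the
indices.
\end{proof}

We shall open spectral gaps by means of Minami's estimate.

\begin{theorem}
\label{minami}
Suppose that independent random numbers, uniform on $[0,\eta]$, are added to
the diagonal of a real symmetric $n\times n$ matrix.

Then, a given interval of length $s$ contains two or more eigenvalues, counted
with multiplicity, with probability at most $(\pi ns/\eta)^2$.
\end{theorem}

\begin{proof}
See~\cite{minami}, and~\cite{graf} for a general matrix.
\end{proof}

\subsection{Periodic Jacobi matrices}
\label{periodic}

This subsection recalls Floquet theory and the classical solution
of~(\ref{toda}). General references are Chapter~5 of~\cite{simon} and
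Chapters~7--9, 12, and~13 of~\cite{teschl}.

Put $d_k=-p_k$, $c_k=e^{(q_k-q_{k+1})/2}$, and $A=c_1\cdots c_n=e^{-\ell/2}$.
Then (\ref{toda}) becomes
\begin{equation}
\label{flaschka_eq}
\dot d_k=c_k^2-c_{k-1}^2,\qquad \dot c_k=c_k(d_{k+1}-d_k)/2.
\end{equation}
Define $(Jy)_k=c_{k-1}y_{k-1}+d_ky_k+c_ky_{k+1}$ for $k\in\mathbb Z$. Let
$J[\theta]$ be the Hermitian $n\times n$ matrix by which $J$ acts on sequences
with $y_{k+n}=e^{i\theta}y_k$. There is a polynomial $\Delta$ such that
\begin{equation}
\label{discriminant}
\det(x-J[\theta])=A\,(\Delta(x)-2\cos\theta).
\end{equation}
The spectrum $E=\Delta^{-1}([-2,2])$ of $J$ consists of $n$ {\it bands}, each
mapped monotonically onto $[-2,2]$. Suppose that the bands are disjoint. The
$j$th of the $n-1$ {\it gaps} between them contains exactly one zero $\xi_j$
of $\Delta'$, and $\Delta$ has the sign $(-1)^{n-j}$ there.

The equation $\lambda+1/\lambda=\Delta(x)$ defines a compact Riemann surface,
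which we call {\it the curve}. We write $G^*(x,\lambda)=G(x,1/\lambda)$. We
identify the part $|\lambda|<1$, through $x$, with the complement $\Omega$ of
$E$ in the Riemann sphere. Orders of growth at infinity always refer to
$\Omega$. Its boundary $\CC=\{|\lambda|=1\}$ consists of the two sides of $E$.
We abbreviate
\[
\oint H=\frac1{2\pi}\int_0^{2\pi}\sum_{\Delta(x)=2\cos\theta}
H(x,e^{i\theta})\,d\theta .
\]
A meromorphic function on the curve is {\it pole-free} if it has no pole in
$\Omega\cup\CC$ except perhaps at infinity.

The block of $J$ with indices $1,\dots,n-1$ has one eigenvalue $\mu_j$ in the
closure of each gap. With $y$ its eigenvector, put
\begin{equation}
\label{multiplier}
\lambda_j=-\frac{c_{n-1}\,y_{n-1}}{c_n\,y_1},\qquad
\kappa_j=\ln|\lambda_j|.
\end{equation}
The points $(\mu_j,\lambda_j)$ lie on the curve, and their sum is the
{\it divisor} $D$ of $J$. We put
\[
u(x)=\prod_j(x-\mu_j),\qquad v(x)=\prod_{\kappa_j<0}(x-\mu_j).
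\]

\begin{theorem}
\label{floquet}
Suppose that the bands are disjoint, and let $g$ be the Green function of
$\Omega$.

Then, the following hold.
\begin{enumerate}
\item The function $\lambda$ maps $\Omega$ onto the unit disc with degree $n$,
and $n\,g(x,\infty)=-\ln|\lambda(x)|$. Each band has harmonic measure $1/n$ at
infinity.
\item The solution of $J\psi=x\psi$ with $\psi_0=1$ and
$\psi_{k+n}=\lambda\psi_k$ is meromorphic on the curve, and its finite poles
are bounded by $D$. At infinity, $\psi_k\sim\gamma_kx^{-k}$ and
$\psi_k^*\sim x^k/\gamma_k$, where $\gamma_0=1$ and
$\gamma_{k+1}=c_k\gamma_k$.
\item If no $\kappa_j$ vanishes, the $\psi_k$, $k\in\mathbb Z$, form an
orthonormal basis for the inner product $\oint F\,\overline G\,u/(A\Delta')$,
and $\psi_k^*=\overline{\psi_k}$ on $\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Chapter~5 of~\cite{simon} and Chapters~7--9 of~\cite{teschl}.
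\end{proof}

\begin{theorem}
\label{linearization}
Suppose that $J$ evolves by~(\ref{flaschka_eq}) and has disjoint bands.

Then, $\Delta$ is independent of time, and
\begin{equation}
\label{dubrovin}
\dot\mu_j=\frac{2A\sinh\kappa_j}{|u'(\mu_j)|},\qquad
\dot\kappa_j=(-1)^{n-j}\,\frac{A\,\Delta'(\mu_j)}{|u'(\mu_j)|}.
\end{equation}
If $D_0$, $D_1$, $D_2$ are the divisors at three equally spaced times, some
meromorphic function on the curve has divisor $D_0-2D_1+D_2$.
\end{theorem}

\begin{proof}
Equations~(\ref{dubrovin}) are Dubrovin's equations for the point
$(\mu_j,\lambda_j)$. The image of $D$ in the Jacobian moves with constant
velocity, so Abel's theorem gives the last claim. See
\cite{kac,date-tanaka} and Chapter~13 of~\cite{teschl}.
\end{proof}

\section{Analytical apparatus}
\label{apparatus}

Throughout this section, $\epsilon\le1/2$ is a power of $2$. We call $J$
{\it $\epsilon$-regular} if its bands are disjoint, all
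$|\kappa_j|\ge2\epsilon$, and all $\mu_{j+1}-\mu_j\ge\epsilon$. In that case
$|\lambda|\le1-\epsilon$ at the points $\mu_j$ of $\Omega$. The same holds at
the points $\xi_j$, since $\xi_j$ maximizes $|\Delta|$ on its gap.

\subsection{Two estimates}

The bounds in this subsection do not involve the widths of the bands.
Lemma~\ref{green} serves to prove Lemma~\ref{contour}, which is the tool used
in Subsection~\ref{doubling_sub}.

\begin{lemma}
\label{green}
Suppose that $z\in\Omega$ is finite and that the points $y_j$ lie in distinct
gaps.

Then,
\[
\sum_jg(z,y_j)\le\max_jg(z,y_j)+2\,(1+\ln n)\ln\frac1{|\lambda(z)|}.
\]
\end{lemma}

\begin{proof}
Suppose that $i\ge2$ of the numbers $g(z,y_j)$ exceed $s>0$. Two of the
corresponding points have at least $i-1$ bands between them. By the maximum
principle the open set $\{g(z,\cdot)>s\}$ is connected, so it contains a path
joining these two points and avoiding infinity. Fold this path into the closed
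upper half-plane and add its mirror image. The resulting closed curve avoids
$E$ and winds once around each band between the two points. On it, the
symmetric superharmonic function $\Phi=g(z,\cdot)+g(\overline z,\cdot)$
exceeds $s$.

Let $\chi$ be the harmonic measure of those bands. The maximum principle gives
$s\chi\le\Phi$ on the component of $\Omega$ minus the closed curve that
contains infinity. Evaluating at infinity gives
$s(i-1)/n\le2g(z,\infty)$. Hence the $i$th largest of the $g(z,y_j)$ is at
most $2\ln(1/|\lambda(z)|)/(i-1)$. Sum over $i$.
\end{proof}

Fix an integer $r\ge4$. Let $\zeta_1,\dots,\zeta_M$ list the number $0$ and
the numbers $\pm(1-2^{-i})$ with $\epsilon\le2^{-i}\le1/2$, each repeated $r$
times. Thus $M=O(r\ln(1/\epsilon))$. This geometric grading follows
Newman~\cite{newman}. Define
\begin{equation}
\label{blaschke}
\Theta=\prod_{i=1}^M\frac{\lambda-\zeta_i}{1-\zeta_i\lambda},\qquad
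Z=\frac{\lambda^M}{\prod_{i=1}^M(1-\zeta_i\lambda)^2}.
\end{equation}
Then $Z^*=Z/\Theta^2$, both $Z$ and $1/Z$ are pole-free, and $Z$ vanishes to
order $nM$ at infinity.

\begin{lemma}
\label{contour}
Suppose that $H$ is meromorphic on the curve and is $O(x^{4n})$ at infinity.
Suppose that its finite poles in $\Omega\cup\CC$ lie in the gaps, satisfy
$|\lambda|\le1-\epsilon$, and number at most four in each gap, counted with
multiplicity.

Then, for every integer $l\ge1$,
\begin{equation}
\label{sigma}
\Bigl|\oint H\,\Theta^l\Bigr|\le\sigma^l\oint|H|,\qquad
\sigma=(n/\epsilon)^Ce^{-r/C}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the boundary of the rhombus with vertices $\pm(1-\epsilon/2)$
and $\pm i/2$ in the $\lambda$-plane. On $\Gamma$ we have
$1/4\le|\lambda|\le1-\epsilon/2$, and the distance to
$[-1+\epsilon,1-\epsilon]$ is at least $\epsilon/5$. Also
$|\mathrm{Im}\,\lambda|\le(1-|\mathrm{Re}\,\lambda|)/2$ there. So each point of
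$\Gamma$ lies within a bounded hyperbolic distance of some $\zeta_i$, and
$|\Theta|\le e^{-r/C}$ on $\Gamma$.

Let $U$ be the sum of $g(\cdot,y)$ over the poles $y$ of $H$ in $\Omega$, with
multiplicity and including infinity. Suppose that $\lambda(z)\in\Gamma$. The
pole at infinity contributes at most $4\ln4$ to $U(z)$. For a finite pole $y$,
the maximum principle gives
\[
g(z,y)\le\ln\left|\frac{1-\lambda(y)\lambda(z)}{\lambda(z)-\lambda(y)}\right|
\le\ln\frac{10}\epsilon.
\]
Four applications of Lemma~\ref{green} now give $U(z)\le C\ln(n/\epsilon)$.

The function $|H|e^{-U}$ is subharmonic on $\Omega$ and equals $|H|$ on $\CC$.
Its sum over the $n$ preimages of $\lambda$ is therefore subharmonic in the
disc, with mean $\oint|H|$ on the circle. By the Poisson formula, this sum is
at most $(4/\epsilon)\oint|H|$ on $\Gamma$. Hence the sum $\widehat H(\lambda)$
of $H$ over the preimages satisfies
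$|\widehat H|\le(n/\epsilon)^C\oint|H|$ on $\Gamma$. It is analytic between
$\Gamma$ and the circle, so
\[
\oint H\,\Theta^l
=\frac1{2\pi i}\int_\Gamma\widehat H(\lambda)\,\Theta(\lambda)^l\,
\frac{d\lambda}\lambda,
\]
and (\ref{sigma}) follows.
\end{proof}

\subsection{Doubling the time}
\label{doubling_sub}

Let $J_0$, $J_1$, $J_2$ be the states at three equally spaced times, and let
$u_i$, $v_i$ be the polynomials attached to $J_i$. Define
\begin{equation}
\label{weight}
W=\frac{(u_1/v_1^2)^2}{(u_0/v_0^2)\,\Delta'},\qquad
m=2\deg v_1-\deg v_0,\qquad N_k=nM+m-k.
\end{equation}
For regular states, $u_i/v_i^2$ has one simple zero or pole in each gap. Thus
$W$ is positive on $E$, and it has order $x^{-2m}$ at infinity.

Write $\Theta(e^{i\theta})^4=e^{i\vartheta(\theta)}$, where $\vartheta'>0$.
This function equals $-1$ at $2M$ points $\theta_1,\dots,\theta_{2M}$ of
$(0,\pi)$ and at their negatives. Let $x_{ji}$ be the point of the $j$th band
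where $\Delta=2\cos\theta_i$. We give these $2Mn$ nodes the weights
\begin{equation}
\label{measure}
w_{ji}=\frac{2\,|Z(e^{\sqrt{-1}\,\theta_i})|^2}{\vartheta'(\theta_i)}\;
W(x_{ji}).
\end{equation}
The underlying rule on the circle is a Clark measure~\cite{clark}. The
measure~(\ref{measure}) depends only on $J_0$ and $J_1$. The following theorem
states that its recurrence contains $J_2$.

\begin{theorem}
\label{doubling}
Suppose that $J_0$, $J_1$, $J_2$ are $\epsilon$-regular, and that $\sigma$
in~(\ref{sigma}) is less than a suitable absolute constant. Let $a_k$ and
$\ln h_k$ be the recurrence data of the measure~(\ref{measure}).

Then, for $1\le k\le n$, the entries of $J_2$ satisfy
\begin{equation}
\label{readout}
\ln c_k=\frac12\ln\frac{h_{N_k}}{h_{N_{k+1}}}+O(\sigma^2),\qquad
d_k=a_{N_k}+O(\sigma\|J_2\|).
\end{equation}
\end{theorem}

\begin{proof}
We work in the real Hilbert space of functions on $\CC$ with
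$G^*=\overline G$, under the inner product
$\langle F,G\rangle=\oint F\,G^*\,W$. The map $\RR G=\Theta^2G^*$ is an
orthogonal involution of this space.

{\it Step 1: an orthonormal basis.}
Let $\phi$ have divisor $D_0-2D_1+D_2$, as in Theorem~\ref{linearization}.
This divisor is real, so we may scale $\phi$ to have
$\phi^*=\overline\phi$ on $\CC$. The product $\phi\phi^*$ is a rational
function of $x$ with known zeros and poles. After a further positive scaling,
$\phi\phi^*=u_0u_2/(Au_1^2)$. With $\psi_k$ the solution belonging to $J_2$,
put
\[
F_k=(v_1^2/v_0)\,\phi\,\psi_k .
\]
Since $|F_k/\psi_k|^2W=u_2/(A\Delta')$ on $\CC$, Theorem~\ref{floquet} shows
that the $F_k$ form an orthonormal basis. They satisfy the recurrence of $J_2$.
At finite points, the divisor of $\phi\psi_k$ is at least $D_0-2D_1$. The
zeros of $v_i$ mark the points of $D_i$ with $|\lambda|<1$, and the zeros of
$u_i/v_i$ mark the others. Hence both $F_k$ and
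\[
F_k^*\,W\Delta'=\frac{(u_1/v_1)^2}{u_0/v_0}\,(\phi\psi_k)^*
\]
are pole-free. At infinity, $F_k\sim\beta\gamma_kx^{m-k}$ with $\beta\ne0$
independent of $k$, and $F_k^*=O(x^{m+k})$.

Let $V_k$ be the closed span of the $F_l$ with $l\ge k$. We claim that every
pole-free $G$ in our space with $G=O(x^{m-k})$ lies in $V_k$. Indeed,
$d\lambda/\lambda=\Delta'\,dx/(\lambda-1/\lambda)$, so
\[
\langle G,F_l\rangle
=\frac1{2\pi i}\int_\CC\frac{G\,F_l^*\,W\Delta'}{\lambda-1/\lambda}\,dx .
\]
The integrand is analytic at the finite points of $\Omega$ and is
$O(x^{l-k-1})$. The integral therefore vanishes for $l<k$.

{\it Step 2: polynomials.}
We claim that the elements of $V_k$ fixed by $\RR$ are exactly the functions
$ZP$, where $P$ is a real polynomial in $x$ of degree at most $N_k$. Such a
function is fixed by $\RR$ because $Z^*=Z/\Theta^2$, and it lies in $V_k$ by
Step~1.

For the converse, interpolate at the $n$ roots of
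$\Delta(x)=\lambda+1/\lambda$, which are distinct when $|\lambda|=1$. This
writes every function on $\CC$ uniquely as $\sum_{i<n}x^if_i(\lambda)$.
Expanding each $f_i$ in a Fourier series gives an expansion in the monomials
$x^i\lambda^j$, whose coefficients are continuous linear functionals. For a
pole-free function, the $f_i$ are rational and have no poles in
$0<|\lambda|\le1$, since interpolants of an analytic function stay bounded when
nodes merge. The monomials have distinct orders of growth $i-nj$. Hence, for
$l\ge k$, the expansion of $F_l/Z$ involves only monomials with
$i-nj\le N_k$. By continuity the same holds for $G/Z$ whenever $G\in V_k$. If
$\RR G=G$, then $G/Z$ is invariant under $\lambda\mapsto1/\lambda$. It is then a
combination of the functions $x^i(\lambda^j+\lambda^{-j})$ with
$i+n|j|\le N_k$, and so is a polynomial of degree at most $N_k$.

Comparing leading terms and using Step~1 also shows that, for monic $P$ of
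degree $N_k$,
\begin{equation}
\label{leading}
\beta'\gamma_k\,ZP\in F_k+V_{k+1},
\end{equation}
where $\beta'\ne0$ is independent of $k$.

{\it Step 3: the continuous minimizer.}
Let $1\le k\le n+1$, and let $\Pi$ be the orthogonal projection onto the closed
span of the $F_l$ with $l\le k$. For finite combinations $F$ and $G$ of these
$F_l$, we have $\langle\RR F,G\rangle=\oint H\Theta^2$, where
\[
H=F^*G^*W=\frac{(F^*W\Delta')\,(G^*W\Delta')}{W\,(\Delta')^2}.
\]
This function is $O(x^{2k})$ and, by~(\ref{weight}), satisfies the hypotheses
of Lemma~\ref{contour}. Therefore $\|\Pi\RR\Pi\|\le\sigma^2$.

Put $Y=(1+\Pi\RR\Pi)^{-1}F_k$ and $G_k=Y+\RR Y$. Then $\Pi Y=Y$,
$\Pi G_k=F_k$, and $\RR G_k=G_k$. Moreover, $G_k$ is orthogonal to every
$\RR$-invariant element of $V_{k+1}$. So $G_k$ is the $\RR$-invariant element
of $F_k+V_{k+1}$ of least norm, and
\begin{equation}
\label{minimizer}
\|G_k-F_k-\RR F_k\|=O(\sigma^2),\qquad \|G_k\|^2=2+O(\sigma^2).
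\end{equation}

{\it Step 4: quadrature.}
Let $P$ and $Q$ be real polynomials of degree at most $N_0$. Poisson summation
in the variable $\vartheta$ gives
\[
\sum_{j,i}w_{ji}\,P(x_{ji})\,Q(x_{ji})
=\sum_{l\in\mathbb Z}(-1)^l\oint P\,Q\,|Z|^2\,W\,\Theta^{4l}.
\]
The term with $l=0$ is $\langle ZP,ZQ\rangle$, and the terms with indices $l$
and $-l$ are equal. For $l\ge1$, the integrand is $H\Theta^{4l-2}$ with
$H=(ZP)(ZQ)W$. This $H$ is bounded at infinity, and Lemma~\ref{contour}
applies again. Thus
\begin{equation}
\label{quadrature}
\sum_{j,i}w_{ji}\,P(x_{ji})\,Q(x_{ji})
=\langle ZP,ZQ\rangle+O(\sigma^2)\,\|ZP\|\,\|ZQ\|.
\end{equation}

{\it Step 5: conclusion.}
We have $0\le N_{n+1}<N_0<2Mn$, since $|m|<2n$ and $M\ge12$. The number
$h_{N_k}$ is the least discrete squared norm of a monic polynomial of degree
$N_k$. Step~2, (\ref{minimizer}), and~(\ref{quadrature}) give
$(\beta'\gamma_k)^2h_{N_k}=2+O(\sigma^2)$. As $\gamma_{k+1}=c_k\gamma_k$, the
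first formula in~(\ref{readout}) follows.

Now let $k\le n$ and $G=\beta'\gamma_kZ\pi_{N_k}$. By~(\ref{quadrature}),
$\|G\|^2=2+O(\sigma^2)$. Since $G-G_k$ is orthogonal to $G_k$, we get
$\|G-F_k-\RR F_k\|=O(\sigma)$. Apply~(\ref{quadrature}) to $x\pi_{N_k}$ and
$\pi_{N_k}$. Multiplication by $x$ commutes with $\RR$, so
\[
a_{N_k}=\langle xF_k,F_k\rangle+\langle xF_k,\RR F_k\rangle+O(\sigma\|J_2\|).
\]
The first term is $d_k$. The second is $O(\sigma^2\|J_2\|)$ by Step~3, because
$xF_k$ is a combination of $F_{k-1}$, $F_k$, and $F_{k+1}$.
\end{proof}

\subsection{Avoiding degenerate states}

The first lemma of this subsection allows us to perturb the initial momenta,
even when gaps are closed. The second shows that, once the gaps are open, the
state is regular at most times.

\begin{lemma}
\label{sensitivity}
Suppose that two solutions of~(\ref{toda}) have the same initial positions,
that their initial momenta differ by at most $\eta\le1/2$, and that both
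satisfy $\|J\|\le X$. Let $t\ge0$ and $N=\lceil6Xt+\log_2(1/\eta)\rceil$.

Then, up to time $t$, their positions differ by at most
$\eta'=2\eta+2(2N+1)t\eta$, and their momenta by at most $\eta+4X^2t\eta'$.
\end{lemma}

\begin{proof}
First consider an open chain of $L$ particles, with initial Jacobi matrix $T$.
Its solution~\cite{moser,symes} is
$q_k(t)=q_k(0)+\ln\tau_{k-1}-\ln\tau_k$, where $\tau_k$ is the leading
principal minor of $e^{tT}$ of order $k$. All minors of $e^{sT}$ are
nonnegative for $s\ge0$, because the generator induced by $T$ on each exterior
power has nonnegative off-diagonal entries. Let $V$ be diagonal with
$\|V\|\le\eta$. Apply the Cauchy--Binet formula to
$e^{t(T+V)}=\lim_i(e^{tT/i}e^{tV/i})^i$. It shows that adding $V$ changes
$\ln\tau_k$ by at most $kt\eta$, and so changes each position by at most
$2Lt\eta$.

Next compare a periodic solution with the open chain having the same initial
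data on the sites $-N,\dots,N$. Both matrices have norm at most $X$ at all
times. Let $\rho_i(t)$ be the largest difference of positions over $|k|\le i$.
Then $\rho_N(t)\le2Xt$, and (\ref{toda}) gives
$\rho_i(t)\le4X^2\int_0^t(t-s)\rho_{i+1}(s)\,ds$ for $i<N$. Hence
$\rho_0(t)\le(2Xt)^{2N+1}/(2N+1)!\le\eta$. Any site may serve as site $0$, so
the bound on positions follows. Integrating the forces gives the bound on
momenta.
\end{proof}

\begin{lemma}
\label{regular_times}
Suppose that all gaps have length at least $\delta$, and that $n$, $\|J\|$,
$|\ln A|$, and $1/\delta$ are at most $2^{O(b)}$.

Then, in any time interval of length at most $1$, the times at which $J$ is
not $\epsilon$-regular have measure at most $2^{O(b)}\epsilon$.
\end{lemma}

\begin{proof}
Put $X=1+2\|J\|$ and $\delta_1=\delta/n$. We may assume that
$\epsilon\le\delta_1/(4X)$. The ends of a gap are consecutive zeros of one of
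the real-rooted polynomials $\Delta\pm2$. Its logarithmic derivative vanishes
at $\xi_j$, which forces $\xi_j$ to be at least $\delta_1$ from both ends.

If $\mu_j$ is at distance $s$ from $E$, then $E$ lies in
$\{y\in\mathbb R:s\le|y-\mu_j|\le X\}$. Comparison with the Green function of
the complement of this set gives
\[
|\kappa_j|=n\,g(\mu_j,\infty)\ge\tfrac12\ln\frac{X+s}{X-s}\ge\frac sX .
\]
Call a time {\it bad for $j$} if $|\kappa_j|<2\epsilon$ or
$\mu_{j+1}-\mu_j<\epsilon$. At such a time $s\le\delta_1/2$, so
$|\mu_j-\xi_j|\ge\delta_1/2$. By~(\ref{dubrovin}),
\[
|\dot\kappa_j|=n\,|\mu_j-\xi_j|\prod_{l\ne j}
\frac{|\xi_l-\mu_j|}{|\mu_l-\mu_j|}.
\]
Since $\mu_l<\xi_{l+1}$, the product over $l>j$ telescopes. If it is not empty,
it is at least $\delta_1^2/(X(\mu_{j+1}-\mu_j))$. Likewise, the product over
$l<j$ is at least $\delta_1^2/X^2$. Thus $|\dot\kappa_j|\ge2^{-O(b)}$ when
$|\kappa_j|<2\epsilon$, and $|\dot\kappa_j|\ge2^{-O(b)}/\epsilon$ when
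$\mu_{j+1}-\mu_j<\epsilon$.

We have $|\dot\mu_j|\le\|\dot J\|\le2^{O(b)}$. Split the time interval into
$2^{O(b)}$ pieces, on each of which $\mu_j$ moves by less than $\delta_1/2$. On
a piece containing a bad time, $\mu_j$ never equals $\xi_j$, so $\kappa_j$ is
monotone. Also $|\kappa_j|\le\ln|\Delta(\mu_j)|\le2^{O(b)}$. Each of the two
kinds of bad time therefore has measure at most $2^{O(b)}\epsilon$ in that
piece. Sum over the pieces and over $j$.
\end{proof}

\section{Fast algorithms}
\label{algorithms}

Subsections~\ref{direct_sub}--\ref{inverse_sub} construct the two finite
transforms that we need as tools. Subsection~\ref{toda_sub} combines them with
Section~\ref{apparatus}.

\subsection{From a recurrence to its spectral data}
\label{direct_sub}

The first part of the following theorem is the divide-and-conquer method
of~\cite{cuppen,gu-eisenstat}, with bits counted. The second part finds the
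end entries of the eigenvectors to relative accuracy.

\begin{theorem}
\label{direct}
Suppose that $n\le2^b$, that $\theta$ and all $d_k$ and $\ln c_k$ are $b$-bit
numbers, and that all $c_k\le2^b$. Let $T$ be the $n\times n$ Jacobi matrix
with these entries.

Then, at cost $n\poly(b)$, we can compute the eigenvalues of $T$ and of
$J[\theta]$ to within $2^{-b}$. If the eigenvalues of $T$ are at least $2^{-b}$
apart, we can also compute $\ln|y_1|$ and $\ln|y_n|$ to within $2^{-b}$ for all
its unit eigenvectors $y$.
\end{theorem}

\begin{proof}
For the first part, scale the matrix to have norm at most $1$. A {\it sketch}
of $T$ with error $\eta'$ consists of a diagonal matrix $\Lambda$ and vectors
$f$ and $l$ that are within $\eta'$ of $O^\T TO$, $O^\T e_1$, and $O^\T e_n$,
for some orthogonal $O$.

Write $T=(T_1\oplus T_2)+c_k(e_k+e_{k+1})(e_k+e_{k+1})^\T$ with $k$ in the
middle, and sketch $T_1$ and $T_2$ recursively. Each diagonal entry is altered
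at most twice, so all norms stay bounded. It remains to diagonalize a known
matrix $\Lambda+zz^\T$. Let $\eta=2^{-Cb}$. A change of size $O(n\eta)$ makes
the $\Lambda_j$ distinct multiples of $\eta$ and makes all $|z_j|\ge\eta$.
The eigenvalues are then the zeros of $s(x)=1+\sum_jz_j^2/(\Lambda_j-x)$, one
to the right of each pole.

At a zero, the term of the nearest pole is $O(1/\eta)$, so the zero is at
least $\eta^3/C$ from every pole. Also $s'\ge\eta^2/C$ on the relevant range.
Bisection and Lemma~\ref{summation} therefore locate all zeros to within any
fixed power of $\eta$. The unit eigenvectors are
$(\Lambda-x)^{-1}z/\sqrt{s'(x)}$, so the same lemma gives the new $f$ and $l$
to within $\eta$. One level of recursion turns an error $\eta'$ into
$O(\eta'+n\eta)$, and the final error is $n^{O(1)}\eta$. The matrix $J[\theta]$
needs one further update of rank one, whose vector $z$ becomes real after a
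diagonal unitary similarity.

For the second part, return to the original scale. Let $Ty=xy$ and
$z=x+i\eta$, and let $\Pi_I$ be the coordinate projection onto an interval $I$
of indices. Since $i\eta(z-T)^{-1}=yy^\T+O(2^b\eta)$,
\[
\left|\frac{\det(z+i\eta\Pi_I-T)}{\det(z-T)}\right|
=1+\|\Pi_Iy\|^2+O(n2^b\eta).
\]
Descend the binary tree of index intervals, always taking the half with the
larger computed value. This finds an index $k$ with $y_k^2\ge1/(4n)$, together
with $y_k^2$. By Lemma~\ref{ends}, we may then use~(\ref{first_entry}) with $z$
in place of $x$.

It remains to evaluate each $\ln|\det|$ above at cost $\poly(b)$. Each matrix
$B$ in question is a concatenation of $O(\ln n)$ blocks of the form $z-T_I$ or
$z+i\eta-T_I$, where $T_I$ is the principal block for an interval of the tree.
Sketch all the $T_I$ in advance. Lemma~\ref{summation} then gives $\ln|\det|$
and the corner entries of the inverse for each block. All these inverses, and
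those of the concatenations, have norm at most $1/\eta$.

Suppose that $B$ is formed by joining $B_1$ and $B_2$ through an entry $-c$.
Then $\det B=\rho\det B_1\det B_2$, where
$\rho=1-c^2(B_1^{-1})_{\rm last,last}(B_2^{-1})_{\rm first,first}$. The corner
entries of $B^{-1}$ are fixed polynomials in $c$, $1/\rho$, and the corner
entries of $B_1^{-1}$ and $B_2^{-1}$. Finally, $1/\rho-1$ equals $c$ times the
off-diagonal entry of $B^{-1}$ at the junction, so $|1/\rho|\le1+c/\eta$. Each
junction thus loses $O(b)$ bits, and it suffices to compute $x$ and the
sketches to $O(b^2)$ bits. Reversing the indices gives $\ln|y_n|$.
\end{proof}

\subsection{Choosing interpolation nodes}

The opposite transform needs a subset of the nodes from which weighted
interpolation is well conditioned. We find one by solving a discrete version
of Rakhmanov's constrained equilibrium problem~\cite{rakhmanov}.

In this subsection, $x_1<\dots<x_n$ are multiples of $2^{-b}$ in $[0,1)$. Put
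$K_{ij}=-\ln|x_i-x_j|$ for $i\ne j$, and $K_{jj}=K_0=1+(b+2)\ln2$. We regard
$\nu\in\mathbb R^n$ as a signed measure on the nodes. Put
$\|\nu\|_*^2=\sum_I\nu(I)^2$, where $I$ runs over the dyadic subintervals of
$[0,1)$ of length at least $2^{-b}$.

The following lemma is a discrete relative of Oswald's multilevel norm
estimates~\cite{oswald}. The representation of the logarithm in its proof is
known from the theory of multifractal measures~\cite{bacry}.

\begin{lemma}
\label{comparison}
Suppose that $\alpha=1/(32b^2(b+1))$ and $\beta=8(b+1)$.

Then, $\alpha\|\nu\|_*^2\le\nu^\T K\nu\le\beta\|\nu\|_*^2$ for all
$\nu\in\mathbb R^n$.
\end{lemma}

\begin{proof}
Put $Q(r)=\int\nu([s,s+r))^2ds=\sum_{i,j}\nu_i\nu_j(r-|x_i-x_j|)_+$. Direct
integration gives
\begin{equation}
\label{mixture}
\nu^\T K\nu=Q(1)+\int_{2^{-b-2}}^1Q(r)\,r^{-2}\,dr .
\end{equation}
For $r$ in this range, the grid points of $[0,1)$ in $[s,s+r)$ split into
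maximal dyadic blocks, at most two of each length. A given $I$ occurs only if
$|I|\le4r$, and only for a set of $s$ of measure at most $|I|$. Hence
$Q(r)\le2(b+1)\sum_{|I|\le4r}|I|\,\nu(I)^2$. Substitution
in~(\ref{mixture}) gives the upper bound.

Now let $r\in[2^{-b},1]$ be a power of $2$. Averaging
$Q(r)\le2Q(r')+2Q(r-r')$ over $r'\in[r/4,3r/4]$ gives
$Q(r)\le8r\,\nu^\T K\nu$. The hat function $H_{a,r}(x)=(1-|x-a|/r)_+$ is the
average of the indicators of $[s,s+r)$ over $s\in(a-r,a]$. Therefore
\[
\sum_{a\in r\mathbb Z}\Bigl(\int H_{a,r}\,d\nu\Bigr)^2\le Q(r)/r
\le8\,\nu^\T K\nu .
\]
On the grid, the indicator of a dyadic interval $[a,a+L)$ equals $H_{a,L}$ if
$L=2^{-b}$. Otherwise it equals
\[
H_{a,2^{-b}}+H_{a+L/2,L/2}
+\frac12\sum_{2^{-b}\le r\le L/4}(H_{a+r,r}+H_{a+L-r,r}),
\]
with $r$ running over powers of $2$. There are at most $2b$ terms, so
$\sum_{|I|=L}\nu(I)^2\le32b^2\,\nu^\T K\nu$. Sum over the $b+1$ lengths.
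\end{proof}

\begin{lemma}
\label{selection}
Suppose that $n\ge2$ and that $s_1,\dots,s_n$ are nonzero reals whose
logarithms $\ln|s_j|$ are of size at most $2^{O(b)}$ and are known to within
$1$.

Then, at cost $n\poly(b)$, we can find a set $S$ of $\lfloor n/2\rfloor$
indices such that
\begin{equation}
\label{lagrange}
L_{ij}=\frac{s_i}{s_j}\prod_{l\in S\setminus\{j\}}\frac{x_i-x_l}{x_j-x_l}
\end{equation}
satisfies $|L_{ij}|\le2^{O(b)}$ for all $i\notin S$ and $j\in S$.
\end{lemma}

\begin{proof}
Take integers $f_j=\ln|s_j|+O(1)$, and put
$F(\rho)=\rho^\T K\rho/2-f^\T\rho$. With the gradient evaluated at the
indicator vector $1_S$,
\begin{equation}
\label{gradient}
\ln|L_{ij}|=\partial_jF(1_S)-\partial_iF(1_S)+K_{ij}-K_0+O(1).
\end{equation}
We minimize $F$ over $\rho\in[0,1]^n$ with $\sum_j\rho_j=\lfloor n/2\rfloor$,
and then round.

{\it Minimization.}
Let $\eta=2^{-Cb}$, and let $\chi$ be the piecewise linear interpolant of $y^2$
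at $0,\pm\eta,\pm2\eta,\pm4\eta,\dots$. Then $y^2\le\chi(y)\le2y^2+\eta^2$.
Given a feasible $\rho\in\eta\mathbb Z^n$, use Lemma~\ref{summation} to find
$z\in\eta\mathbb Z^n$ with $\|z-\nabla F(\rho)\|_\infty\le\eta$. Replace $\rho$
by the feasible $\rho+\nu$ that minimizes
\[
\Psi(\nu)=z^\T\nu+\frac\beta2\sum_I\chi(\nu(I)).
\]

We solve this subproblem exactly. Let $\Psi_I(y)$ be the least value of the
terms belonging to $I$ and its subintervals, subject to the box constraints
and to $\nu(I)=y$. It is the infimal convolution of the functions of the two
halves of $I$, plus $\beta\chi/2$. These functions are convex and piecewise
linear, with breakpoints and slopes in $\eta\mathbb Z$. Infimal convolution
merges two sorted lists of slopes, and adding $\chi$ creates $O(b)$
breakpoints. Thus one upward pass through the occupied intervals finds all the
$\Psi_I$, and one downward pass from $y=0$ finds a minimizer in
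$\eta\mathbb Z^n$. The cost is $n\poly(b)$.

By Lemma~\ref{comparison}, $F(\rho+\nu)-F(\rho)\le\Psi(\nu)+n\eta$. Let
$\rho_*$ minimize $F$, and put $\tau=\alpha/(2\beta)$. The same lemma gives
\[
\Psi(\tau(\rho_*-\rho))\le-\tau\,(F(\rho)-F(\rho_*))+n\eta\poly(b).
\]
So each step multiplies the excess $F(\rho)-F(\rho_*)$ by at most $1-\tau$, up
to an error $n\eta\poly(b)$. Starting from any feasible indicator vector,
$\poly(b)$ steps bring the excess below $\eta_1=1/(4n)$.

{\it Rounding.}
If $\rho_j\ge\eta_1$ and $\rho_i\le1-\eta_1$, we may move the mass $\eta_1$
from $j$ to $i$. This lowers $F$ by at most $\eta_1$, so
\begin{equation}
\label{kkt}
\partial_jF(\rho)-\partial_iF(\rho)\le1+K_0 .
\end{equation}
Replace entries below $\eta_1$ by $0$ and entries above $1-\eta_1$ by $1$.
Round the partial sums of the resulting vector by
$y\mapsto\lfloor y+1/2\rfloor$, and take differences. This gives the indicator
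of a set $S$ of the required size, and (\ref{kkt}) holds for all $j\in S$ and
$i\notin S$. The partial sums of $1_S-\rho$ have absolute value at most $1$,
and the full sum is $0$. Each row of $K$ is unimodal with entries in
$[0,K_0]$. Summation by parts gives $\|K(1_S-\rho)\|_\infty\le2K_0$. Now
(\ref{gradient}) and~(\ref{kkt}) give $\ln|L_{ij}|\le O(b)$.
\end{proof}

\subsection{From a discrete measure to its recurrence}
\label{inverse_sub}

We use recursive elimination on matrices of low displacement rank, in the
manner of~\cite{bitmead}, with Lemma~\ref{selection} as the pivoting rule. The
value of ordering the nodes well was observed in~\cite{leite}.

\begin{theorem}
\label{inverse}
Suppose that a measure has $n\le2^b$ distinct nodes, and that the nodes and the
logarithms of the weights are $b$-bit numbers.

Then, we can compute its recurrence data to within $2^{-b}$ at cost
$n\poly(b)$.
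\end{theorem}

\begin{proof}
Replace $w_j$ by $w_je^{sx_j}$ in~(\ref{heine_eq}). The derivative of $\ln h_k$
at $s=0$ is $a_k$, and the second derivative is at most $2^{O(b)}$ in absolute
value for all $s$. By a difference quotient, it suffices to compute the
$\ln h_k$. After an affine change of variable and an increase of $b$ by a
constant factor, the nodes lie in $[0,1)$.

{\it The recursion.}
A {\it problem} consists of a set of nodes, nonzero scalars $s_j$, and a
positive definite matrix $G$. Its $k$th {\it pivot} is the minimum of
$y^\T Gy$, where $y_j=s_jP(x_j)$ and $P$ is monic of degree $k$. The $h_k$ are
the pivots for $s_j=\sqrt{w_j}$ and $G=1$. With one node, the only pivot is
$s^2G$.

Otherwise choose $S$ by Lemma~\ref{selection}, and list its indices first.
Write $P=P_1+\pi_SP_2$, where $\pi_S=\prod_{l\in S}(x-x_l)$ and
$\deg P_1<|S|$. Lagrange interpolation gives
\[
y=B\begin{pmatrix}(s_jP_1(x_j))_{j\in S}\\
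(s_i\pi_S(x_i)P_2(x_i))_{i\notin S}\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\L&1\end{pmatrix}.
\]
Put $G'=B^\T GB$. The first $|S|$ pivots are those of the problem on $S$ with
scalars $s_j$ and matrix $G'_{11}$. Minimizing over $P_1$ shows that the other
pivots are those of the problem on the complement, with scalars
$s_i\pi_S(x_i)$ and matrix $((G'^{-1})_{22})^{-1}$.

The recursion has depth $O(b)$. The logarithms $\ln|s_j|$ stay at most
$2^{O(b)}$ in size and are updated by Lemma~\ref{summation}. The signs are
found by counting. Since $\|B^{\pm1}\|\le2^{O(b)}$, every matrix $G$ or $G'$
that occurs satisfies $\|G^{\pm1}\|\le R$, for a known $R=2^{O(b^2)}$.

{\it Representation.}
Let $\Lambda$ be the diagonal matrix of the current nodes, and let $\mathbf1$
be the vector of ones. We store $G$ through $G\mathbf1$ and matrices $U$, $V$
with $\Lambda G-G\Lambda=UV^\T$. Then
\[
(Gy)_i=(G\mathbf1)_i\,y_i
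+\sum_{j\ne i}\frac{(UV^\T)_{ij}}{x_i-x_j}\,(y_j-y_i),
\]
so Lemma~\ref{summation} applies $G$ rapidly.

By~(\ref{lagrange}), $(x_i-x_j)L_{ij}=f_iz_j$, where $f_i=s_i\pi_S(x_i)$ and
$z_j=1/(s_j\pi_S'(x_j))$. Compute their logarithms, and move a common factor
from one to the other so that $\max|z_j|$ lies between $1/4$ and $1$. Then
$|f_i|\le2^{O(b)}$, and we can apply $B$ and $B^\T$ rapidly. With $f$ and $z$
padded by zeros,
\[
\Lambda G'-G'\Lambda=(B^\T U)(B^\T V)^\T+(B^\T Gf)z^\T-z(B^\T Gf)^\T.
\]
Passing to a principal block restricts the rows of $U$ and $V$. Passing to the
inverse replaces them by $-G^{-1}U$ and $G^{-1}V$. Hence $U$ and $V$ always
have $O(b)$ columns, and their norms are at most $2^{O(b^3)}$.

{\it Inversion.}
The matrix $G_\tau=(G+\tau)^{-1}$ is represented by $G_\tau\mathbf1$,
$-G_\tau U$, and $G_\tau V$. Obtain these for $\tau=2R$ from the Neumann
series. Halve $\tau$ repeatedly until $\tau\le1/R$, and then set it to zero,
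each time using
\[
G_{\tau'}=\sum_{i\ge0}(\tau-\tau')^i\,G_\tau^{\,i+1}.
\]
There are $O(b^2)$ steps, and every series has ratio at most $1/2$ in norm.

{\it Precision.}
A representation with error $\eta$ applies its matrix to a unit vector with
error $2^{O(b^3)}\eta$. The same bound holds for the series, since their ratios
are at most $1/2$. Thus forming one representation from the preceding one
multiplies the error by $2^{O(b^3)}$. Along any branch of the recursion this
happens $O(b^3)$ times. So $O(b^6)$ bits, and as many terms in each series,
suffice. Each level costs $n\poly(b)$.
\end{proof}

\subsection{The periodic Toda lattice}
\label{toda_sub}

We say that a state is {\it known to within $\eta$} if all its $d_k$ and
$\ln c_k$ are. The following lemma implements Theorem~\ref{doubling}.

\begin{lemma}
\label{step}
Suppose that the hypotheses of Lemma~\ref{regular_times} hold, that
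$1/\epsilon\le2^{O(b)}$, and that the initial state is available to any
precision. Let $J_0$, $J_1$, $J_2$ be $\epsilon$-regular states at equally
spaced times, and let $b'\ge b$.

Then, there is a number $K=(2^bb')^{O(1)}$ with the following property. Given
$J_0$ and $J_1$ to within $\eta$, where $2^{-b'}\le\eta\le1/K$, we can compute
$J_2$ to within $K\eta$ at cost $n\poly(b')$.
\end{lemma}

\begin{proof}
Choose $r=O(b')$ so that the errors in~(\ref{readout}) are below $2^{-b'}$.
Then $M=O(bb')$.

{\it Nodes.}
The $x_{ji}$ are the eigenvalues of the matrices $J[\theta_i]$, and these do
not depend on time. Theorem~\ref{direct} gives them to $O(b')$ bits from the
initial state. By~(\ref{discriminant}),
\begin{equation}
\label{offset}
|y-x_{ji}|=\frac{A\,|\Delta(y)-2\cos\theta_i|}{\prod_{l\ne j}|y-x_{li}|},
\qquad
A\,\Delta'(x_{ji})=\prod_{l\ne j}(x_{ji}-x_{li}).
\end{equation}
Nodes in different bands are at least $\delta$ apart. Thus
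Lemma~\ref{summation} gives all $\ln|\Delta'(x_{ji})|$ and, taking
$y=x_{ji'}$, the logarithms of all distances within each band.

We have $\vartheta'=O(M/\epsilon)$, so the numbers $\cos\theta_i$ are at least
$(\epsilon/M)^2/C$ apart. By Markov's inequality, $|\Delta'|$ on a band is at
most $4n^2$ divided by its length. Hence the nodes of a band are separated by
at least a fraction $2^{-O(b')}$ of its length.

{\it Weights.}
Theorem~\ref{direct}, Lemma~\ref{ends}, and~(\ref{multiplier}) give the
$\mu_j$ and $\kappa_j$ of $J_0$ and $J_1$ to within $2^{O(b)}\eta$. In
particular, they give the signs of the $\kappa_j$, and so give $m$. For each
$i$, at most one node $x_{ji}$ lies within $\delta/3$ of a given $\mu$. We
compute that distance from~(\ref{offset}) with $y=\mu$. This is well
conditioned because $|\Delta(\mu)|=2\cosh\kappa$ and $|\kappa|\ge2\epsilon$.
Lemma~\ref{summation} sums the logarithms of all other factors
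of~(\ref{weight}). We obtain every $\ln w_{ji}$ to within $2^{O(b)}\eta$. By
Lemma~\ref{heine}, these errors change the recurrence data by at most
$(2^bb')^{O(1)}\eta$. From now on we treat the computed weights as exact.

{\it Narrow bands.}
Let $\eta_1=2^{-Cb'}$. Call a band narrow if the computed span of its nodes is
below $\eta_1^2$. Consider the restriction of the measure to a narrow band.
After rescaling to unit span, its nodes are $2^{-O(b')}$ apart, so
Theorem~\ref{inverse} gives the logarithms of its squared norms $h_i$. Form the
Jacobi matrix of order $2M$ with the same off-diagonal entries
$\sqrt{h_i/h_{i-1}}$ but with diagonal entries $a+i\eta_1$, where $a$ is a node
of the band. Replace the restriction by the spectral measure of this matrix,
with total mass $h_0$. The off-diagonal entries are $O(\eta_1^2)$. So the new
nodes are at least $\eta_1/2$ apart, and Theorem~\ref{direct} computes the new
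measure.

The new local measure has the same $h_i$ as the old. By~(\ref{heine_eq}), it
has the same sums $\sum_{|S|=i}\omega(S)$. In the global
sums~(\ref{heine_eq}), replace each node of a narrow band by $a$ wherever it
occurs in $\sum x_j$ or in a distance to another band. This moves nodes by
$O(M\eta_1)$ and changes each $\ln\omega(S)$ by $O(n^2M^3\eta_1/\delta)$. The
resulting sums involve each narrow band only through its local sums, so they
are the same for the old and new measures. As in Lemma~\ref{heine}, the
recurrence data therefore change by less than $2^{-b'}$ when $C$ is large.

{\it Conclusion.}
All nodes are now $2^{-O(b')}$ apart, and the logarithms of the weights have
size at most $2^{O(b')}$. By Lemma~\ref{heine}, computing them to $O(b')$ bits
causes a negligible error. Apply Theorem~\ref{inverse}, and read off $J_2$
from~(\ref{readout}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
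Reversing the momenta if necessary, we assume that $t\ge0$. The energy bound
gives $\|J\|\le2^{O(b)}$, and $|\ln A|\le2^b$. Random real numbers below are
generated only to the precision at which they are read.

Add to the $d_k$ independent numbers uniform on $[0,\eta_0]$, where
$\eta_0=2^{-Cb}$. By Lemma~\ref{sensitivity}, for large $C$ this changes the
answer by less than $2^{-b-2}$. The ends of a gap are two eigenvalues of
$J[0]$ or of $J[\pi]$. Cover the possible spectrum by $2^{O(b)}/\delta$
intervals of length $2\delta$, overlapping by half. Theorem~\ref{minami} shows
that, for a suitable $\delta=2^{-O(b)}$, all gaps have length at least $\delta$
with probability at least $1-2^{-b-1}$.

Choose $L=O(b)$ with $\tau=2^{-L}t\le\eta_0$, and choose $t_0$ uniformly from
$[0,\eta_0]$. Each of the times
\[
t_0,\quad t_0+\tau,\quad t_0+2\tau,\quad t_0+4\tau,\quad\dots,\quad
t_0+2^L\tau
\]
is uniform on an interval of length $\eta_0$. By Lemma~\ref{regular_times}, for
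a suitable $\epsilon=2^{-O(b)}$, the states at all these times are
$\epsilon$-regular, except with a further probability of at most $2^{-b-1}$.

The system~(\ref{flaschka_eq}) is quadratic, so its solution is analytic and
bounded by $O(\|J\|)$ in a disc of radius $1/(C\|J\|)$ about time $0$. We may
assume that this radius exceeds $4\eta_0$. Taylor series then give the states
at times $t_0$ and $t_0+\tau$ to within $2^{-b'}$ at cost $n\poly(b')$. Here we
obtain $\ln c_k$ by integrating $(d_{k+1}-d_k)/2$.

Now apply Lemma~\ref{step} to the times $t_0$, $t_0+2^i\tau$, and
$t_0+2^{i+1}\tau$, for $i=0,\dots,L-1$. The final error is
$K^L2^{-b'}=(2^bb')^{O(b)}2^{-b'}$. Taking $b'$ to be a large multiple of $b^2$
keeps every error below $1/K$ and makes the last one at most $2^{-2b-4}$. The
total cost is $n\poly(b)$.

Finally, $p_k=-d_k$. The positions follow from $q_k-q_{k+1}=2\ln c_k$ and the
uniform motion of their mean. The extra time $t_0$ changes positions and
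momenta by at most $O((1+\|J\|)^2\eta_0)$, which is below $2^{-b-2}$ for small
$\eta_0$. If the random choices fail, we stop the algorithm at the stated bound
on its cost.
\end{proof}

\begin{remark}
We have not tried to reduce the exponent $C$, and we have not implemented the
algorithm. Randomness is used only to open the gaps and to avoid irregular
times. We do not know whether it can be removed.
\end{remark}

\end{document}
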